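# A dimension-free algorithm for the equilibria of interacting spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games whose payoffs are correlated spherical spin glasses, a class containing the interacting spin glass model of generative adversarial networks (GANs). We prove that in every such game, zero-sum or not and with any fixed number of players, a first-order $\varepsilon$-equilibrium can be found with a number of gradient queries independent of the dimension. For non-degenerate covariances, $O(\varepsilon^{-3})$ queries suffice. The difficulty of the GAN model lies instead in stability. For a broad range of network sizes and every coupling strength, reaching a stable point requires beating the algorithmic threshold of the pure $p$-spin glass.

## 1 Introduction

Spherical spin glasses have been used to model neural network loss surfaces since [CHM+15], building on the critical point counts of [ABČ13]. In [BKMN21] this programme was extended to GANs. The discriminator and generator are replaced by two coupled spin glasses, and the points at which both are stationary are counted with the Kac–Rice formula. The count is then read as a description of training. It does not, however, say whether any of these points can be found. For a single network this is not a concern, since a bounded loss cannot decrease for long at a fixed rate. In a game, no quantity need decrease.

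In the worst case the obstruction is real. Finding an approximate first-order equilibrium of a smooth zero-sum game is PPAD-hard [DSZ21, BC26]. On a cube, at inverse-polynomial accuracy, it needs exponentially many gradient queries [BCCH26]. For random landscapes, incremental algorithms are known when there is an objective to ascend [Sub21, AMS21, Sel24] or an underdetermined system to solve [MS23]. The closest result to ours is [HS24], which treats one multi-species Hamiltonian with $r$ species. It finds all $2^r$ critical points, including the min-max one, when an external field is strong enough to trivialise the landscape. In the glassy phase it finds approximate critical points by ascending the Hamiltonian in all species together.

Our main result, Theorem 5.3, is that **first-order equilibria of spin glass games can always be found with a bounded number of gradient queries**. It places no condition on the field, the coupling, the sizes of the players or the correlations between their payoffs. Thus this search problem has no hard phase. Theorem 6.2 then locates the difficulty in the GAN model: local Nash equilibria, Stackelberg equilibria and stable points of gradient descent-ascent all lie beyond the threshold energy $E_\infty$ of the discriminator's own spin glass.

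The algorithm first runs a message passing iteration and then moves outwards in small orthogonal steps. This two-stage design is taken from [Sub21, Sel24, HS24], and the Gaussian conditioning in its analysis goes back to [Bol14]. Our steps are approximate null vectors of the non-symmetric Jacobian of the game. They are built from a Dyson equation which generalises the master equations of [CHNR18]. Two new arguments replace the missing objective function. An inequality shows that, once the Jacobian is singular, it stays singular along the path. A fixed point argument, in a dimension independent of $N$, then selects a path that ends at an equilibrium.

Section 2 defines the games and Section 3 describes what gradient queries reveal. Section 4 constructs the path, and Section 5 follows it and proves the main theorem. Section 6 treats stability in the GAN model, and Section 7 lists open questions.

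## 2 Games between spin glasses

Fix $m$ players and write $\mathbb R^N=\bigoplus_{s=1}^m\mathbb R^{N_s}$, with $N_s/N\to\lambda_s>0$. The overlap of two points is the vector
$$w\cdot w'=(\langle w_s,w'_s\rangle)_{s\le m}.$$
Vectors in $\mathbb R^m$ are multiplied, divided and compared coordinatewise. They act as diagonal matrices on $\mathbb R^m$, and blockwise on $\mathbb R^N$.

The payoffs $f^1,\dots,f^m$ are jointly Gaussian centred polynomials with
$$\mathbb E f^s(w)f^t(w')=N^{-1}\xi^{st}(w\cdot w').$$
Here $\xi$ is a fixed polynomial in $m$ variables whose coefficients are positive semi-definite $m\times m$ matrices. Player $s$ maximises $f^s$ over $w_s$ in either the unit ball or the unit sphere of $\mathbb R^{N_s}$. Put $F_s=\nabla_s f^s$. A feasible point $w$ is an **$\varepsilon$-equilibrium** if, for some $R\in\mathbb R^m$,
$$|F(w)-Rw|\le\varepsilon,\qquad R_s\ge0\ \text{ and }\ R_s(1-|w_s|^2)=0\ \text{ for each player on a ball}.\tag{2.1}$$
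A **query** at $w$ returns $\nabla f^1(w),\dots,\nabla f^m(w)$. We make three remarks.

1. Gradients are of order one in this normalisation. A Gaussian tensor of fixed order has injective norm $O(\sqrt N)$ (see [BSZ20, Corollary 59]). Hence, with probability tending to one, the first three derivatives of the payoffs are bounded in operator norm on any fixed ball. We use this without further comment.
2. On balls, the exact equilibria are the fixed points of projected gradient play, and they exist by Brouwer's theorem. This is the solution concept in the worst-case results above.
3. Some cases are elementary. On balls, the origin is an equilibrium if there are no linear terms. On spheres, a two-player zero-sum game is solved by joint descent. Neither observation applies to zero-sum games on balls with linear terms, or to general-sum games on spheres.

For $Q\in[0,\infty)^m$ define
$$\nu_s(Q)=\partial_s\xi^{ss}(Q),\qquad V_{st}(Q)=\partial_s\partial_t\xi^{ss}(Q),\qquad T_{st}(Q)=\partial_s\partial_t\xi^{st}(Q).$$
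The matrix $T$ is symmetric, and positive semi-definiteness of the coefficients gives
$$T_{st}^2\le V_{st}V_{ts}.\tag{2.2}$$
Call $\xi$ **non-degenerate** if each $\xi^{ss}$ contains every monomial of degree one, two and three with a positive coefficient. We write $\operatorname{spr}$ for spectral radius. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability as $N\to\infty$, with everything else fixed.

## 3 Gaussian conditioning for gradient queries

Let $\Phi^t(w)$ be a polynomial feature map for the kernel $\xi$, so that $f^t(w)=N^{-1/2}\langle G,\Phi^t(w)\rangle$ for a standard Gaussian vector $G$. Let $\phi_s^t(w)$ be a feature map for the kernel $\partial_s\xi$:
$$\langle\phi_s^r(w),\phi_s^t(w')\rangle=\partial_s\xi^{rt}(w\cdot w').\tag{3.1}$$

Call a subspace $X\subset\mathbb R^N$ graded if it is a sum of subspaces of the blocks. If $w\in X$ and $\zeta\in\mathbb R^{N_s}$ is orthogonal to $X$, differentiating the kernel gives, for all $w'$,
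$$\langle\partial_\zeta\Phi^r(w),\Phi^t(w')\rangle=\langle\zeta,w'\rangle\,\langle\phi_s^r(w),\phi_s^t(w')\rangle.\tag{3.2}$$
Differentiating again shows that $\zeta\otimes\phi_s^r(w)\mapsto\partial_\zeta\Phi^r(w)$ extends to a linear isometry. Its images for different $s$ are orthogonal to each other and to $\Phi(X)$. We identify $\zeta\otimes\psi$ with its image.

Our algorithm maintains a graded subspace $X$ and feature subspaces $\Psi_s$, all initially zero. It has two moves.

- **Seed.** Choose a vector in one block, orthogonal to $X$, and add it to $X$.
- **Query.** Query a point $w\in X$. Add all the $\phi_s^t(w)$ to $\Psi_s$ and extend its orthonormal basis. For each new basis vector $\psi$, define $\zeta_\psi\in\mathbb R^{N_s}\cap X^\perp$ by $\langle\zeta_\psi,\zeta\rangle=N^{-1/2}\langle G,\zeta\otimes\psi\rangle$ for all $\zeta$ in that space. Then add these vectors to $X$.

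The algorithm can compute $\zeta_\psi$. Indeed, $\psi$ is a linear combination of features at queried points, and $\zeta_\psi$ is the projection onto $X^\perp$ of the same combination of returned gradients. At the end of the run, set
$$C_s=\sum_{\psi}\zeta_\psi\psi^{\mathsf T},\qquad z_s^t(w)=C_s\phi_s^t(w),\qquad S_h^t(w)=\langle h,z^t(w)\rangle,$$
where the sum is over the basis of $\Psi_s$. By construction, $z^t(w)$ is known as soon as $w$ has been queried, and the range of $C_s$ is orthogonal to every seed.

**Lemma 3.1.** *Suppose that the number of moves and the norms of the queries are bounded. Let $\Pi_s$ be the projection onto the final $\Psi_s$. Then*
$$\|C_s^{\mathsf T}C_s-\lambda_s\Pi_s\|=o(1),\tag{3.3}$$
*and at every queried point $w$,*
$$F_t(w)=z_t^t(w)+\nabla_tS_w^t(w)+o(1).\tag{3.4}$$
*The gradient in (3.4) acts on the argument of $S_w^t$, with the subscript held fixed.*

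*Proof.* Throughout the run, consider
$$U=\operatorname{span}\Phi(X)\ \oplus\ \bigoplus_s(\mathbb R^{N_s}\cap X^\perp)\otimes\Psi_s.$$
Adding a vector to $X$ enlarges $U$ by a subspace of bounded dimension. Adding $\psi$ to $\Psi_s$ adds the orthogonal summand $(\mathbb R^{N_s}\cap X^\perp)\otimes\psi$. Each enlargement is determined by the projection of $G$ onto the current $U$. The projections of $G$ onto the successive increments are therefore conditionally standard Gaussian.

In particular, the $\zeta_\psi$ created by one query are conditionally independent isotropic Gaussians, with variance $1/N$ per coordinate, in subspaces of dimension $N_s-O(1)$. Those created by different queries are orthogonal. This proves (3.3).

The increments of bounded dimension contribute $o(1)$ after division by $\sqrt N$. So, for the final $U$,
$$N^{-1/2}P_UG=\sum_\psi\zeta_\psi\otimes\psi+o(1).$$
At a queried point, every directional derivative of $\Phi^t$ belongs to $U$. By (3.2), pairing the displayed sum with $\Phi^t(w')$ gives $\langle w',z^t(w')\rangle$. Differentiating this at $w'=w$ proves (3.4). ∎

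By (3.3), we have $\langle C_s\psi,C_s\psi'\rangle=\lambda_s\langle\psi,\psi'\rangle+o(1)$ whenever $\psi$ is bounded and within $o(1)$ of $\Psi_s$, uniformly over bounded $\psi'$. Querying $w$ and $w+h/N$ puts $D\phi_s^t(w)h$ within $o(1)$ of $\Psi_s$, and computes $Dz^t(w)h$ up to $o(1)$. We may thus use such derivatives at the cost of one query each.

## 4 A path of Dyson equations

This section is deterministic and does not involve $N$. We assume that $\xi$ is non-degenerate. Constants depend only on $\xi$ and $\lambda$.

For an integer $L$ and $\gamma\in(0,\infty)^m$, let
$$Q^{(0)}=0,\qquad Q^{(k+1)}=\gamma\,\nu(Q^{(k)}),\qquad \beta(\gamma)=\operatorname{spr}\big(\gamma V(Q^{(L)})\big).$$
The iterates increase with $k$ and with $\gamma$. The function $\beta$ is continuous, and increases strictly from zero along each ray.

**Lemma 4.1.** *If $\beta(\gamma)\le1$, then $|\gamma|+|Q^{(L)}|\le C$ and $|Q^{(L)}-Q^{(L-1)}|\le C/L$.*

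*Proof.* Write $Q=Q^{(L)}$. The inequality $\gamma_sV_{ss}(Q)\le1$ bounds $\gamma$. If $\pi$ is a positive left Perron vector of $\gamma V(Q)$, then
$$\pi^{\mathsf T}\gamma V(Q)Q\le\pi^{\mathsf T}Q\le\pi^{\mathsf T}\gamma\nu(Q).$$
Thus $\langle Q,\nabla\nu_s(Q)\rangle-\nu_s(Q)\le0$ for some $s$. By non-degeneracy, the left side is at least $c|Q|^2-\nu_s(0)$. Hence $Q$ is bounded.

The entries of $V(Q)$ are now bounded above and below, so the entries of $\pi$ are comparable. The increments $D_k=Q^{(k)}-Q^{(k-1)}\ge0$ satisfy $D_{k+1}\le\gamma V(Q)D_k$ for $k\le L$. Therefore $\pi^{\mathsf T}D_k$ is non-increasing, and $\pi^{\mathsf T}D_L\le\pi^{\mathsf T}Q/L$. ∎

A **Dyson solution at $Q$** consists of $\rho\in\mathbb R^m$, a scalar $\tau\ge0$, and positive probability vectors $a,b\in\mathbb R^m$, subject to the following condition. With
$$\bar a=V(Q)a,\qquad \bar b=V(Q)^{\mathsf T}b,\qquad d=\frac1{\rho^2+\tau\bar a\bar b},\qquad g=\rho d,$$
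the vector $d$ is finite and there is a scalar $\beta\le1$ such that
$$\lambda d\bar a=\beta a,\qquad\lambda d\bar b=\beta b,\qquad\tau(1-\beta)=0.\tag{4.1}$$
Necessarily $\beta=\operatorname{spr}(\lambda dV(Q))$. The **multiplier** of the solution is $R=\rho+T(Q)\lambda g$. Setting $v=\sqrt\tau\,a/\lambda$ and $u=\sqrt\tau\,b/\lambda$, we obtain from (4.1)
$$a\bar b=b\bar a,\qquad u\bar a=v\bar b,\qquad d=g^2+uv,\qquad v/d=\sqrt\tau\,\bar a.\tag{4.2}$$

Section 5 will show that a solution with $\beta$ close to one yields approximate null vectors of $DF-R$. The next lemma says that this property persists along the path.

**Lemma 4.2.** *Let $Q\le Q'$, with $V(Q')\le(1+\eta)V(Q)$ entrywise. Suppose that Dyson solutions at $Q$ and at $Q'$, the second written with primes, satisfy*
$$\rho+T(Q')\lambda g=\rho'+T(Q')\lambda g'.$$
*Then $\beta'\ge\min\{\beta,(1+\eta)^{-1}\}$.*

*Proof.* We may assume $\beta'<1$, so that $\tau'=0$ and $\rho'=1/g'$. Write $V=V(Q)$, $V'=V(Q')$, $T'=T(Q')$, and set
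$$h=g'-g,\qquad k=h^2+uv.$$
If $k=0$, then $d=d'$ and so $\beta'\ge\beta$. Suppose that $k\ne0$.

The hypothesis reads $\rho-1/g'=T'\lambda h$. Expanding the square gives
$$(T'\lambda h)^2+\tau\bar a\bar b=\frac1d-\frac{2g}{dg'}+\frac1{g'^2}=\frac{k}{dg'^2}.$$
Multiply by $a$ and use (4.1) and (4.2) to get
$$\frac{\lambda_t\bar a_tk_t}{\beta g_t'^2}=a_t(T'\lambda h)_t^2+\tau b_t\bar a_t^2.\tag{4.3}$$
By (2.2) and Cauchy–Schwarz,
$$(T'\lambda h)_t^2\le(V'a')_t\sum_sV'_{st}\frac{\lambda_s^2h_s^2}{a'_s},\qquad \bar a_t^2\le(V'a')_t\sum_sV_{ts}\frac{a_s^2}{a'_s}.$$
Substitute these bounds into (4.3), divide by $(V'a')_t=\beta'a'_t/(\lambda_tg_t'^2)$, and sum over $t$. We obtain
$$\frac1{\beta\beta'}\sum_t\frac{\lambda_t^2\bar a_tk_t}{a'_t}\le(1+\eta)\sum_s\frac{\lambda_s^2\bar a_sh_s^2+\tau\bar b_sa_s^2}{a'_s}=(1+\eta)\sum_s\frac{\lambda_s^2\bar a_sk_s}{a'_s},$$
where the equality uses $\tau\bar ba^2=\lambda^2uv\bar a$. Hence $\beta'\ge\beta\beta'\ge(1+\eta)^{-1}$. ∎

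We can now construct the schedule that the algorithm will follow.

**Proposition 4.3.** *For every sufficiently large $L$ there exist $g_0\in(0,\infty)^m$, $\delta\in[0,C/L]$, vectors $Q_j,R_j$ for $0\le j\le L$, and Dyson solutions $(\rho_j,\tau_j,a_j,b_j)$ at $Q_{j-1}$ for $1\le j\le L$, all bounded independently of $L$, with the following properties.*

1. *With $\gamma=\lambda g_0^2$, we have $\beta(\gamma)\le1$, $Q_0=Q^{(L)}$ and $R_0=1/g_0+T(Q_0)\lambda g_0$.*
2. *Solution $j$ has multiplier $R_{j-1}$, and*
$$Q_j=Q_{j-1}+\delta a_j,\qquad R_j=\rho_j+T(Q_j)\lambda g_j.$$
3. *Either $\delta=0$, or $\beta_j\ge1-C/L$ for every $j$.*
4. *For a player on a sphere, $Q_{L,s}=1$. For a player on a ball, $\min\{1-Q_{L,s},R_{L,s}\}=0$.*

*Proof.* We obtain all the unknowns at once from Brouwer's theorem.

*The domain.* By Lemma 4.1, choose $K$ such that $\beta(\gamma)\le1$ implies $|\gamma|_1\le K-m-1$. For a small $\iota>0$, to be fixed below, let
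$$\Omega=\{\omega\in\mathbb R^m:\ \omega_s\ge\iota\ \text{for all }s,\ |\omega|_1\le K\}.$$
Given $\omega\in\Omega$, let $\gamma=t\omega$, where $t$ is the largest number in $(0,1]$ with $\beta(t\omega)\le1$. Set $\delta=(|\omega|_1-|\gamma|_1)/L$ and $g_0=\sqrt{\gamma/\lambda}$, and define $Q_0,R_0$ by property 1.

These quantities are continuous in $\omega$. If $\delta>0$, then $\beta(\gamma)=1$, which forces $|\gamma|\ge c$. Thus $\gamma_s\ge c\iota$ in all cases, and $|R_0|\le C\iota^{-1/2}$.

The remaining variables are $\rho_j\in[-\rho_*,\rho_*]^m$, $\tau_j\in[0,\tau_*]$, and $a_j,b_j$ in the probability simplex. Fix $0<c_0<\min_s\lambda_sV_{ss}(0)$. Compute $\bar a_j,\bar b_j$ at $Q_{j-1}$ and define
$$Q_j=Q_{j-1}+\delta a_j,\qquad d_j=1/\max\{c_0,\rho_j^2+\tau_j\bar a_j\bar b_j\},\qquad g_j=\rho_jd_j,$$
$$R_j=R_{j-1}+\big(T(Q_j)-T(Q_{j-1})\big)\lambda g_j,\qquad\beta_j=\operatorname{spr}\big(\lambda d_jV(Q_{j-1})\big).$$
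Then $Q_j$, $g_j$ and $R_j-R_0$ are bounded independently of $L,\iota,\rho_*,\tau_*$. The vectors $\bar a_j,\bar b_j$ are bounded below, so we can fix $\tau_*$ such that $\tau_j=\tau_*$ implies $\beta_j<1$. Finally, put $E_s=1-Q_{L,s}$ for a sphere and $E_s=\min\{1-Q_{L,s},R_{L,s}\}$ for a ball.

*The map.* Send $a_j$ and $b_j$ to the normalised right Perron vectors of $\lambda d_jV(Q_{j-1})$ and $\lambda d_jV(Q_{j-1})^{\mathsf T}$ respectively. Send
$$\rho_j\mapsto R_{j-1}-T(Q_{j-1})\lambda g_j,\qquad\tau_j\mapsto\operatorname{Proj}_{[0,\tau_*]}(\tau_j+\beta_j-1),\qquad\omega\mapsto\operatorname{Proj}_\Omega(\omega+E).$$
For $\rho_*$ large in terms of $\iota$, this is a continuous self-map of a compact convex set. Consider a fixed point.

The equation for $\tau_j$ gives $\beta_j\le1$ and $\tau_j(1-\beta_j)=0$. Since $\lambda_sd_{j,s}V_{ss}\le\beta_j\le1$, the cut-off $c_0$ is inactive. We therefore have Dyson solutions satisfying property 2.

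If $\delta>0$, then $\rho_0=1/g_0$ and $\tau_0=0$, with the corresponding Perron vectors, form a Dyson solution at $Q_0$ with $\beta_0=1$. Consecutive solutions satisfy the hypothesis of Lemma 4.2 with $\eta=C/L$, because
$$\rho_{j-1}+T(Q_{j-1})\lambda g_{j-1}=R_{j-1}=\rho_j+T(Q_{j-1})\lambda g_j.$$
Induction gives $\beta_j\ge(1+C/L)^{-1}$ for all $j$, which is property 3. The constant does not depend on $\iota$.

*The boundary.* Suppose that $\omega_s=\iota$. Then $\gamma_s\le\iota$, so $Q_{0,s}\le C\iota$, while all the $R_{j,s}$ and $\rho_{j,s}$ are at least $c\iota^{-1/2}-C$. For small $\iota$ this gives $d_{j,s}\le C\iota$. If $\delta>0$, property 3 and (4.1) then give $a_{j,s}\le C\iota$. In either case $Q_{L,s}\le C\iota$. We may thus fix $\iota$, independently of $L$, so that
$$\omega_s=\iota\quad\Longrightarrow\quad E_s>0.\tag{4.4}$$

The equation for $\omega$ says that $E$ lies in the normal cone of $\Omega$. So there is $\mu\ge0$, which vanishes unless $|\omega|_1=K$, such that $E_s\le\mu$ for all $s$, with equality whenever $\omega_s>\iota$.

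If $\mu>0$, then (4.4) shows that every $E_s$ is positive, and hence $|Q_L|_1<m$. This contradicts $|Q_L|_1\ge L\delta\ge m+1$. Therefore $\mu=0$, and (4.4) forces $E=0$. This is property 4. ∎

## 5 The asymptotic query complexity

We first reach the start of the path.

**Lemma 5.1.** *With $L+1$ queries, the algorithm finds a point $w$ satisfying*
$$w\cdot w=Q_0+o(1),\qquad|F(w)-R_0w|\le CL^{-1/2}+o(1).$$

*Proof.* Set $w^0=0$ and $w_s^{k+1}=g_{0,s}z_s^s(w^k)$. By (3.1), (3.3) and induction, $w^k\cdot w^l=Q^{(\min(k,l))}+o(1)$. The same identities give
$$S_{w^L}^t(w')=\sum_s\lambda_sg_{0,s}\,\partial_s\xi^{st}(w^{L-1}\cdot w')+o(1),$$
together with its gradient. Hence (3.4) becomes
$$F(w^L)=w^{L+1}/g_0+\big(T(Q^{(L-1)})\lambda g_0\big)w^{L-1}+o(1).$$
By Lemma 4.1, both $|(w^{L+1}-w^L)/g_0|^2$ and $|w^L-w^{L-1}|^2$ are at most $C/L+o(1)$. Take $w=w^L$. ∎

The next lemma performs one step. It does not require non-degeneracy.

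**Lemma 5.2.** *Let $w$ have been queried, with $w\cdot w=Q+o(1)$, and let $X$ be the current subspace. Take $\delta\in(0,1]$, an integer $n\ge2$, and a Dyson solution at $Q$ with multiplier $R$ and $\beta^n\ge1/2$. Put $R^+=\rho+T(Q+\delta a)\lambda g$.*

*Then $O(n)$ queries produce $\Delta$ with $\Delta\cdot\Delta=\delta a+o(1)$ and*
$$F(w+\Delta)-R^+(w+\Delta)=F(w)-Rw+e+e'+O(\delta^{3/2}+\delta/n)+o(1),\tag{5.1}$$
*where $|e|\le C\delta$ and $|e'|\le C\sqrt\delta/n$. Up to $o(1)$, the vectors $\Delta,e,e'$ are orthogonal to $X$ and belong to the enlarged subspace. The constants depend only on $\xi$, $\lambda$ and bounds on $Q,\rho,\tau,g$.*

*Proof.* We omit $o(1)$ terms. Define two linear maps by
$$(Ax)_s=Dz_s^s(w)x,\qquad(By)_s=\sum_rDz_s^r(w)y_r,$$
where $y_r$ is regarded as a vector supported in block $r$. Differentiating (3.1) gives
$$\langle D\phi_s^r(w)h,\phi_s^t(w')\rangle=\sum_i\partial_i\partial_s\xi^{rt}(w\cdot w')\langle h_i,w'_i\rangle.\tag{5.2}$$

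Every vector of $X$ is a combination of seeds and of images under the $C_s$ of features at points of $X$. So (3.3) and (5.2) show that $A$ and $B$, when applied by the algorithm to vectors orthogonal to $X$, return vectors orthogonal to $X$. For such vectors, a further differentiation of (5.2) gives
$$Ax\cdot Ax'=\lambda V(x\cdot x'),\qquad By\cdot By'=\lambda V^{\mathsf T}(y\cdot y'),\qquad Ax\cdot By=\lambda T(x\cdot y),\tag{5.3}$$
with $V$ and $T$ evaluated at $Q$.

*Construction of the step.* Take new seeds with $x_0\cdot x_0=a$, $y_0\cdot y_0=b$ and $x_0\cdot y_0=0$. For $0\le k<n$, compute
$$x_{k+1}=gAx_k+vBy_k,\qquad y_{k+1}=-uAx_k+gBy_k.$$
By (4.1) and (4.2),
$$\lambda(g^2\bar a+v^2\bar b)=\beta a,\qquad\lambda(u^2\bar a+g^2\bar b)=\beta b,\qquad v\bar b-u\bar a=0.$$
The ranges of $A$ and $B$ are orthogonal to the seeds. Induction using (5.3) therefore gives
$$x_k\cdot x_l=\mathbf 1_{k=l}\,\beta^ka,\qquad y_k\cdot y_l=\mathbf 1_{k=l}\,\beta^kb,\qquad x_k\cdot y_l=0.$$
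Inverting the recursion, we also have
$$Ax_{k-1}=\rho x_k-(v/d)y_k.\tag{5.4}$$

Let $c_k$ be proportional to $\sin(\pi k/n)$ for $0\le k\le n$ and zero otherwise, normalised by $\sum_kc_k^2\beta^k=1$. Then
$$\sum_k(c_{k+1}-c_k)^2\le C/n^2,\qquad\sum_kc_kc_{k+1}\beta^k=1+O(1/n).$$
Set $\Delta=\sqrt\delta\sum_kc_kx_k$, and query $w^+=w+\Delta$. Clearly $\Delta\cdot\Delta=\delta a$.

*The first term of (3.4).* Define $e$ by
$$z_t^t(w^+)-z_t^t(w)=(A\Delta)_t+e_t.$$
Taylor's theorem gives $|e|\le C\delta$. Since $\Delta\perp X$, the feature $\phi_t^t(w^+)-\phi_t^t(w)-D\phi_t^t(w)\Delta$ is orthogonal to all features at points of $X$. Hence $e\perp X$.

*The second term of (3.4).* Write $S_{w^+}^t=S_w^t+S_\Delta^t$. By (3.1) and (3.3), the function $S_w^t(w')$ depends only on the projection of $w'$ onto $X$. Its gradients at $w$ and $w^+$ therefore agree. For the other part, (5.2) gives
$$S_{x_{k+1}}^t(w')=\sum_{s,r}\lambda_s\Big[g_s\,\partial_r\partial_s\xi^{st}(w\cdot w')\langle x_{k,r},w'_r\rangle+v_s\,\partial_r\partial_s\xi^{rt}(w\cdot w')\langle y_{k,r},w'_r\rangle\Big].$$
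At $w'=w^+$ we have $w\cdot w^+=Q$, $x_k\cdot w^+=\sqrt\delta\,c_k\beta^ka$ and $y_k\cdot w^+=0$. Also $V\lambda v=\sqrt\tau\,\bar a=v/d$. Thus $\nabla_tS_{x_{k+1}}^t(w^+)$ is the $t$-th block of
$$(T\lambda g)x_k+(v/d)y_k+\sqrt\delta\,c_k\beta^k\big((\partial_aT)\lambda g\big)w,\tag{5.5}$$
where $\partial_aT$ is the derivative of $T$ at $Q$ in the direction $a$.

*Conclusion.* Combining (3.4), (5.4) and (5.5),
$$\begin{aligned}F(w^+)-F(w)={}&\sqrt\delta\sum_k\Big[c_{k-1}\big(\rho x_k-\tfrac vd y_k\big)+c_{k+1}\big((T\lambda g)x_k+\tfrac vd y_k\big)\Big]\\&+\delta\big(1+O(1/n)\big)\big((\partial_aT)\lambda g\big)w+e.\end{aligned}$$
If $c_{k\pm1}$ are replaced by $c_k$, the terms in $y_k$ cancel and the first line becomes $R\Delta$. Let $e'$ be the error in this replacement. It lies in the span of the blocks of the $x_k$ and $y_k$, and orthogonality gives $|e'|\le C\sqrt\delta/n$. Finally,
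$$R^+-R=\delta(\partial_aT)\lambda g+O(\delta^2),\qquad|(R^+-R)\Delta|\le C\delta^{3/2}.$$
This proves (5.1). ∎

**Theorem 5.3.** *Fix any $m,\lambda,\xi$, any assignment of balls and spheres to the players, and any $\varepsilon>0$. There is an algorithm which makes a number of gradient queries bounded independently of $N$, and which outputs an $\varepsilon$-equilibrium with probability tending to one as $N\to\infty$.*

*If $\xi$ is non-degenerate, the algorithm is deterministic, makes $O(\varepsilon^{-3})$ queries, and uses $O_\varepsilon(N)$ further real arithmetic operations.*

*Proof.* Suppose first that $\xi$ is non-degenerate. Take $n$ large, set $L=n^2$, and fix the schedule of Proposition 4.3. This is a finite list of numbers, depending on neither $N$ nor the disorder.

Run Lemma 5.1. If $\delta>0$, apply Lemma 5.2 to each of the $L$ Dyson solutions in turn. This is allowed because $\beta_j^n\ge(1-C/n^2)^n\ge1/2$. The final point satisfies $w\cdot w=Q_L+o(1)$.

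The errors $e$ from different steps are asymptotically orthogonal, and so are the errors $e'$. Summing (5.1) and using $\delta\le C/L$, we get
$$|F(w)-R_Lw|\le C\Big(L^{-1/2}+\delta\sqrt L+\frac{\sqrt{L\delta}}n+L\delta^{3/2}+\frac{L\delta}n\Big)+o(1)\le\frac{C'}n+o(1).$$
Rescale each block to have squared norm exactly $Q_{L,s}$, which changes the residual by $o(1)$. Property 4 of the schedule now gives (2.1) for $n$ of order $1/\varepsilon$. We have used $O(Ln)=O(\varepsilon^{-3})$ queries and a bounded number of vector operations.

For general $\xi$, sample an independent game $\tilde f$ with a fixed non-degenerate covariance. Apply the algorithm at accuracy $\varepsilon/2$ to the non-degenerate game $f+\varepsilon'\tilde f$. The gradients of $\tilde f$ are uniformly bounded, so for small enough $\varepsilon'$ the output is an $\varepsilon$-equilibrium of $f$. ∎

## 6 Implications

### 6.1 Stability in the GAN model

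In the model defined in [BKMN21], the discriminator minimises $\ell^{(D)}-\sigma\ell^{(G)}$ and the generator minimises $\sigma\ell^{(G)}$. The two spin glasses are independent, with covariances $Q_D^p/N$ and $Q_D^pQ_G^q/N$ in our normalisation. (The complexity calculation there uses the kernel $(Q_D+Q_G)^{p+q}$ for $\ell^{(G)}$. Theorem 5.3 covers both choices; here we follow the definition.)

We take $p,q\ge3$, $\sigma>0$ and $\lambda=(\kappa,\kappa')$, and allow an independent bias $h\sim\mathcal N(0,\eta^2I/N)$. The game is equivalent to one in which $D$ minimises, and $G$ maximises,
$$f(w)=\ell^{(D)}(w_D)-\sigma\ell^{(G)}(w_D,w_G)+\langle h,w\rangle.$$

Put $R_s(w)=\langle w_s,\nabla_sf(w)\rangle$ if $|w_s|=1$, and $R_s(w)=0$ otherwise. Let $H$ be the compression of $\nabla^2f(w)-R(w)$ to the directions tangent to the active constraints. Call $w$ **$(\varepsilon,M)$-stable** if at least one of the following holds.

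1. *Nash condition:* $H_{DD}\succeq-\varepsilon$ and $H_{GG}\preceq\varepsilon$.
2. *Stackelberg condition* (compare [JNJ20]): $H_{GG}\preceq-1/M$ and $H_{DD}-H_{DG}H_{GG}^{-1}H_{GD}\succeq-\varepsilon$, or the same with the players and signs exchanged.
3. *Stability of descent-ascent:* for some learning rates $\alpha_D,\alpha_G\in[1,M]$ and all $t\ge0$,
$$\|\exp(t\operatorname{diag}(-\alpha_D,\alpha_G)H)\|\le Me^{\varepsilon t}.$$

Let $\xi''(Q)$ be the Hessian of $Q_D^p(1+\sigma^2Q_G^q)$, and define
$$\mathcal O(Q)=\big\{1/g+\xi''(Q)\lambda g:\ g_D<0<g_G,\ \operatorname{spr}(\lambda g^2\xi''(Q))<1\big\}.$$

**Lemma 6.1.** *Fix $c,\varepsilon>0$ and $M\ge1$. With probability tending to one, every $(\varepsilon,M)$-stable point with $Q=w\cdot w\in[c,1]^2$ has $R(w)$ within $2\varepsilon$ of $\mathcal O(Q)$ in the maximum norm.*

*Proof.* The set $\mathcal O(Q)$ is open, by the inverse function theorem. It contains a quadrant $\{R_D\le-C,\ R_G\ge C\}$, by the contraction principle for $g=1/(R-\xi''\lambda g)$. The spectral condition bounds $g$, and a bound on $R$ then bounds $1/g$. Every boundary point of $\mathcal O(Q)$ therefore has the form $1/g+\xi''\lambda g$ with $\operatorname{spr}(\lambda g^2\xi'')=1$.

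We claim that, for every $\iota>0$, the following holds with probability tending to one, uniformly over $w$ and over such multipliers $R$ in a bounded set. There is a unit vector $x$ with
$$x\cdot w=0,\qquad|(\nabla^2f(w)-R)x|\le C\iota.\tag{6.1}$$

First fix $w$ and $R$. Use Section 3 with both payoffs equal to $f$, taking the blocks of $w$ as seeds. Then $\rho=1/g$, $\tau=0$ gives a Dyson solution with $\beta=1$. By Lemma 5.2 and Taylor's theorem,
$$|(\nabla^2f(w)-R)\Delta|/|\Delta|\le C(\sqrt\delta+1/n)+o(1).$$
Repeat this $k$ times at the same $w$, with $\delta$ small and $n$ large. For any fixed $k$, with probability at least $1/2$, we obtain $k$ orthonormal vectors tangent at $w$, each with residual at most $\iota$.

The matrix $\nabla^2f(w)$ is a $CN^{-1/2}$-Lipschitz function of $G$ in Frobenius norm. By Gaussian concentration, for any $C_1$ there is $C_2$, independent of $k$, with the following property. Except with probability $e^{-C_1N}$, the matrix is within Frobenius distance $C_2$ of one that has such vectors. One of those vectors then has residual at most $\iota+C_2/\sqrt k$.

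Take a finite $\iota$-net of the parameters $(Q,g)$ and, for each of its points, an $\iota$-net of the corresponding product of spheres. These nets have $e^{O_\iota(N)}$ points in total. Choose $C_1$ large enough for a union bound, and then $k\ge(C_2/\iota)^2$. The bound on third derivatives extends the estimate from the net to all $w$, proving (6.1).

Now let $w$ be stable. We give a path of shifts $(s_D,s_G)$, starting in $[0,2\varepsilon]^2$ and ending with both coordinates large, along which $H+\operatorname{diag}(s_D,-s_G)$ has inverse bounded by some $C(\varepsilon,M)$.

- In case 1, take $s_D=s_G\ge2\varepsilon$. Multiplication by $\operatorname{diag}(1,-1)$ gives a matrix with symmetric part at least $\varepsilon$.
- In case 2, increase the leader's shift from $2\varepsilon$ and use the Schur complement formula. Once the leader's block is uniformly definite, increase the other shift and argue as in case 1.
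- In case 3, take $(s_D,s_G)=t(1/\alpha_D,1/\alpha_G)$ with $t\ge2\varepsilon$. The Laplace transform of the semigroup bounds the inverse by $M^2/\varepsilon$.

By (6.1) with $\iota$ small, the path $R(w)+(-s_D,s_G)$ never meets $\partial\mathcal O(Q)$. It ends in $\mathcal O(Q)$, so it starts there too. ∎

Recall the threshold energy $E_\infty=2\sqrt{(p-1)/p}$ of the pure $p$-spin glass, and set
$$E_{\rm st}=\inf_{R\in\mathcal O(1,1)}\Big(-\frac{R_D}p+\frac{R_G}q\Big).$$

**Theorem 6.2.** *We have*
$$E_{\rm st}\ge\sqrt\kappa\,E_\infty+\frac\sigma{\sqrt6}\Big(\sqrt{\kappa'}-\frac{\sqrt\kappa}2\Big).\tag{6.2}$$
*For each fixed $M$, the following hold with probability tending to one.*

1. *On spheres, with $\eta=0$ and any $\varepsilon>0$, every $(\varepsilon,M)$-stable point satisfies $\ell^{(D)}\le-E_{\rm st}+2\varepsilon$.*
2. *On balls, with $\kappa=1/2$, $\eta>0$ and $\varepsilon$ sufficiently small, every $(\varepsilon,M)$-stable $\varepsilon$-equilibrium satisfies $|w_D|=|w_G|=1$ and $\ell^{(D)}\le-E_{\rm st}+2\varepsilon+\eta$.*

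*Proof.* On the unit spheres, Euler's identity gives
$$-\frac{R_D(w)}p+\frac{R_G(w)}q=-\ell^{(D)}-\frac{\langle h_D,w_D\rangle}p+\frac{\langle h_G,w_G\rangle}q.\tag{6.3}$$
Part 1 follows from this and Lemma 6.1.

For part 2, suppose that $|w_s|<1$ for some $s$. Then $|\nabla_sf|\le\varepsilon$, so the spin glass gradient must nearly cancel $h_s$, whose norm tends to $\eta/\sqrt2$. If $s=G$, that gradient is at most $C|w_D|^p|w_G|^{q-1}$. If $s=D$, it is at most $C|w_D|^{p-1}$. In all cases $Q\in[c,1]^2$ for some $c>0$ depending on $\eta$.

Write $\chi=|g|$. Since $\lambda_D=\lambda_G=1/2$, the spectral condition implies $\frac12\xi''_{DG}\chi_D\chi_G<1$. Thus on $\mathcal O(Q)$,
$$R_G=\frac1{\chi_G}+\frac12\xi''_{GG}\chi_G-\frac12\xi''_{DG}\chi_D\ge\max\Big\{\frac12\xi''_{GG}\chi_G,\ \frac1{\chi_G}-C\Big\}\ge c'>0.$$
Similarly $R_D\le-c'$. For $2\varepsilon<c'$, Lemma 6.1 forces both constraints to be active, and (6.3) completes part 2.

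It remains to prove (6.2). At $Q=(1,1)$,
$$-\frac{R_D}p+\frac{R_G}q=\Big[\frac1{p\chi_D}+\kappa(p-1-\sigma^2)\chi_D\Big]+\Big[\frac1{q\chi_G}-\kappa'\sigma^2\chi_G\Big].$$
The spectral condition gives $\chi_D^{-2}\ge\kappa p(p-1)(1+\sigma^2)$ and $\chi_G^{-2}\ge\kappa'q(q-1)\sigma^2$. Both brackets decrease on these ranges, so we evaluate them at the endpoints.

The second bracket is at least $\sqrt{\kappa'}\,\sigma(q-2)/\sqrt{q(q-1)}\ge\sqrt{\kappa'}\,\sigma/\sqrt6$. With $t=\sqrt{1+\sigma^2}-1$, the first exceeds $\sqrt\kappa E_\infty$ by at least
$$\frac{\sqrt\kappa}{1+t}\Big(\sqrt{\tfrac{p-1}p}\,t^2-\frac{\sigma^2}{\sqrt{p(p-1)}}\Big)\ge-\frac{\sqrt\kappa}{\sqrt6}\,\frac{t(2-t)}{1+t}.$$
Finally, $t(2-t)/(1+t)\le\sigma/2$. This is trivial for $t\ge2$. For $0<t<2$ it is equivalent to $2-11t+20t^2-3t^3\ge0$, which follows from $2-11t+17t^2>0$ when $t\le1$, and from $14t^2\ge11t$ when $t\ge1$. ∎

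### 6.2 Effect of coupling and size ratio

For every $\kappa<4/5$ and every $\sigma>0$, the bound (6.2) lies strictly beyond the threshold $\sqrt\kappa E_\infty$ of $\ell^{(D)}$. This gives a reduction. Given a pure $p$-spin instance, treat it as $\ell^{(D)}$, sample $\ell^{(G)}$, and train the game. If training returns an $(\varepsilon,M)$-stable point with $\varepsilon$ small, its discriminator block beats the threshold by a fixed amount. Beating it is impossible for algorithms with dimension-free Lipschitz dependence on the disorder [HS23] and for polynomials of bounded degree [Sel25]. It is believed to be impossible in polynomial time, but we do not prove this.

When $E_{\rm st}$ exceeds the ground state value $\sqrt\kappa E_0(p)$, no stable points exist at all. This parallels the absence of stable equilibria found for isotropic vector fields in [BFK21]. For $p=3$ we have $E_\infty\approx1.633$ and $E_0\approx1.657$ [ABČ13], so with networks of equal size it occurs for every $\sigma\ge1/8$. Take this game on balls, with a small bias $\eta$ and $\varepsilon\ll\eta$. Theorem 5.3 finds an $\varepsilon$-equilibrium with a bounded number of queries, while Theorem 6.2 shows that no $\varepsilon$-equilibrium is stable for gradient descent-ascent at any fixed ratio of learning rates.

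## 7 Conclusions and outlook

At fixed accuracy, first-order equilibria of spin glass games are easy to find for every covariance. In the GAN model, the obstacle to training is the stability of these points rather than their accessibility.

Several questions remain. We do not know the optimal exponent of $1/\varepsilon$, or whether exact equilibria can be found in polynomial time. We have also not determined the precise range of $(\sigma,\kappa)$ in which stable equilibria exist. Finally, our construction uses rotational invariance. It would be interesting to prove an analogue on the cube, where the worst-case lower bounds are formulated.
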